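\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gfb}{\Gamma_{\rm fb}}
\newcommand{\Gol}{\Gamma_{\rm ol}}
\allowdisplaybreaks

\begin{document}
\title{Exact Low-Distortion Regions for Three Classes of ISAC Systems with Source--State Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng and Wu solved joint source--channel coding for integrated sensing and communication (ISAC) when the source is independent of the channel state. For correlated pairs they gave inner and outer bounds, which they showed to meet in an example with a noiseless link. We prove matching converses for noisy links at all sufficiently small positive source distortions. We assume finite alphabets, equal blocklengths, a positive source--state pmf, strictly feasible sensing and cost budgets, and a source distortion that vanishes exactly on the diagonal. The Peng--Wu inner bound is then exact in three regimes. The first is weak correlation, with any generalized feedback that meets a support and distinguishability condition. The second is arbitrary correlation, with a positive link and a positive, conditionally independent echo, when the inputs are well separated at the receiver. The third is arbitrary correlation, with any positive link that distinguishes its inputs, when the echo comes from an independent target and a no-tie condition holds. An example in the third regime shows that the Peng--Wu outer bound is not tight.
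\end{abstract}

\section{Introduction}
An ISAC transmitter uses one waveform to deliver data and to probe its surroundings. In the model of \cite{KCK,AKWC}, it sends a message over a state-dependent channel and estimates the state from an echo. Peng and Wu \cite{PW} replaced the message by a source that may be correlated with the state. Their Theorem~1 shows that separate coding is optimal under independence. For correlated pairs, their Theorems~3 and~4 give an inner and an outer bound, and they leave a matching characterization open.

The difficulty is that the encoder knows in advance a sequence that affects the channel and must also be reconstructed by the receiver. Problems of this kind have been solved for an additive Gaussian model \cite{SCCK}, for list reconstruction \cite{KSC}, under a common-reconstruction constraint \cite{St}, and for causal encoders \cite{CKM,Li}. Without feedback, hybrid coding gives an inner bound \cite{CS}. Le Treust \cite{LT} proved it tight for a noiseless link, for lossless decoding, and for independent source and channel variables. Both \cite{LT} and \cite{Li} list the general noncausal problem as open. Two questions therefore arise for the model of \cite{PW}: 1) \emph{Does an exact single-letter description survive when independence is perturbed?} 2) \emph{For a noisy link and positive distortion, which of the two bounds is the true region?}

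We answer these questions at small positive distortion, under the standing assumptions of Section~\ref{sec:model}.
\begin{itemize}
\item For every regular channel (Definition~\ref{def:regular}), the inner bound is exact on a whole neighborhood of each positive independent source--state pmf.
\item For arbitrary correlation, it is exact when link and echo are positive and conditionally independent and the inputs are sufficiently well separated at the receiver.
\item For arbitrary correlation and any positive link that distinguishes its inputs, we find the region of open-loop codes under a no-tie condition. If the echo comes from an independent target, this is the region of all codes. Without the no-tie condition, the rate condition is still correct to within $o(D_u)$.
\item We exhibit tuples that satisfy the outer bound of \cite{PW} and are not achievable.
\end{itemize}

The converses do not identify auxiliary random variables. They rest on an inequality, uniform in the blocklength, that charges a code for every input that departs from a symbol-by-symbol rule. Its proof uses three known tools: the variational formula for divergence, the exchangeability of posterior samples (the Nishimori identity \cite{Ni}), and hypercontractivity \cite{AG,DS}. The low-distortion regime has recently been studied for a different problem, two-terminal source coding, in \cite{TT}.

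\emph{Paper organization and notations:} Sections~\ref{sec:model} and~\ref{sec:bench} give the model and the benchmarks, Section~\ref{sec:main} the results, and Section~\ref{sec:ex} the example. Full proofs are in the appendices. Logarithms are natural unless a value is given in bits, and $H_b$ is the binary entropy. A pmf or kernel is \emph{positive} if it has no zero entry.

\section{System Model}\label{sec:model}
We use Case~2 of \cite{PW}. All alphabets are finite, with $|\mathcal U|,|\mathcal X|\ge2$. The source--state pairs $(U_i,S_i)$ are i.i.d.\ with pmf $P_{US}$. The transmitter sends $X_i=x_i(U^n,Z^{i-1})$ over a memoryless channel $P_{YZ|XS}$. We call $P_{Y|XS}$ the link and $P_{Z|XS}$ the echo. The receiver computes $\hat U^n$ from $(Y^n,S^n)$, and the transmitter computes $\hat S^n$ from $(U^n,X^n,Z^n)$. A code is \emph{open-loop} if $X^n$ depends only on $U^n$, so that the echo serves only for sensing.

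Fix nonnegative functions $d,d_s,b$. A tuple $(D_u,D_s,B)$ is \emph{achievable} if, along some sequence of codes, the time averages of $\E d(U_i,\hat U_i)$, $\E d_s(S_i,\hat S_i)$ and $\E b(X_i)$ have upper limits at most $D_u$, $D_s$ and $B$. We assume that $\hat{\mathcal U}=\mathcal U$ and that $d(u,v)=0$ exactly when $u=v$. After scaling, $1\le d(u,v)\le\bar d$ for $u\ne v$.

By \cite[Lemma~1]{PW}, the least sensing distortion for a given encoder is $\frac1n\sum_i\E c(U_i,X_i)$, where
\[
c(u,x)=\sum_z\min_{\hat s}\sum_sP_{S|U}(s|u)P_{Z|XS}(z|x,s)d_s(s,\hat s).
\]
An input law $P_{X|U}$ is \emph{feasible} if $\E c(U,X)\le D_s$ and $\E b(X)\le B$.

\begin{definition}
A \emph{base point} is a triple $(P^0_{US},D_s^0,B^0)$ in which $P^0_{US}$ is positive and some input law meets both budgets strictly. A statement holds \emph{at low distortion near the base point} if, for some $\varepsilon>0$, it holds whenever $0<D_u\le\varepsilon$ and $(P_{US},D_s,B)$ is within distance $\varepsilon$ of the base point. The channel and $d,d_s,b$ are fixed, and $\varepsilon$ may depend on them.
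\end{definition}

\begin{definition}\label{def:regular}
The channel is \emph{regular} if $\mathcal Y\times\mathcal S$ and $\mathcal Z$ have partitions into nonempty classes $\mathcal G_k$ and $\mathcal Z_k$, with a common index set, such that:
\begin{enumerate}
\item for every $x$, $P_{YZ|XS}(y,z|x,s)>0$ exactly when $(y,s)$ and $z$ have the same class index;
\item for $x\ne x'$, the ratio $P_{Y|XS}(y|x,s)/P_{Y|XS}(y|x',s)$ is nonconstant on each $\mathcal G_k$.
\end{enumerate}
\end{definition}

The link \emph{distinguishes its inputs} if the kernels $P_{Y|XS}(\cdot|x,\cdot)$, $x\in\mathcal X$, are distinct. Every positive channel with such a link is regular, with one class. Output feedback $Z=Y$ is regular if the link is positive and each ratio above varies with $s$ for every $y$.

\section{Single-Letter Benchmarks}\label{sec:bench}
\subsection{The Known Bounds}
The inner bound \cite[Theorem~3]{PW} states that a tuple is achievable if some law $P_{US}P_{AX|U}P_{YZ|XS}P_{\widetilde V|UAXZ}$ with feasible input satisfies
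\begin{equation}\label{eq:inner}
I(U,X,Z;\widetilde V|A,Y,S)\le I(A;Y,S)-I(A;U)
\end{equation}
and some function of $(A,\widetilde V,Y,S)$ has distortion at most $D_u$. When $\widetilde V$ is constant, the code constructed there is open-loop.

The outer bound \cite[Theorem~4]{PW} requires a law $P_{US}P_{X|U}P_{YZ|XS}P_{\overline V|UXZ}$ with feasible input such that
\begin{equation}\label{eq:outer}
I(U;\overline V|Y,S)\le I(X;Y|U,S),\qquad I(U,Z;\overline V|Y,S)\le I(X;Y,Z|U,S),
\end{equation}
and some function of $(\overline V,Y,S)$ has distortion at most $D_u$.

\subsection{Two Rate Margins}
Let $V$ take values in $\mathcal U$, and let $A$ take values in the set of maps $\mathcal U\to\mathcal X$. Define
\begin{align}
\Gfb&=\max_{P_{X|U},\,P_{V|UXZ}}\{I(X;Y|S)-I(U;X|S)-I(U,Z;V|X,Y,S)\},\label{eq:fb}\\
\Gol&=\max_{P_{AV|U},\ X=A(U)}\{I(A,V;Y,S)-I(A,V;U)\}.\label{eq:ol}
\end{align}
In both maxima the input law is feasible and $\E d(U,V)\le D_u$.

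\begin{lemma}\label{lem:ach}
If $\Gfb\ge0$, the tuple is achievable. If $\Gol\ge0$, it is achievable by open-loop codes. With $A$ taken to be the constant map with value $X$ in \eqref{eq:fb}, both objectives equal
\begin{equation}\label{eq:common}
I(X;Y|S)-H(U|S)+H(U|A,V,Y,S)-I(Z;V|U,A,Y,S).
\end{equation}
\end{lemma}
\begin{proof}
In \eqref{eq:inner}, take the two auxiliaries to be $X$ and $V$, or $(A,V)$ and a constant. In the first case, $X-U-S$ gives $I(X;Y,S)-I(X;U)=I(X;Y|S)-I(U;X|S)$, and \eqref{eq:common} follows from $I(U;Y|X,S)=0$. In the second case, the objective is $I(U,X;Y,S)-I(U;A,V,Y,S)$. Here $I(U,X;Y,S)=I(U;S)+I(X;Y|S)$, and the last term of \eqref{eq:common} vanishes.
\end{proof}

\section{Main Results}\label{sec:main}
\subsection{Weakly Correlated Source and State}
The first theorem passes from exact independence to an open set of source--state pmfs.

\begin{theorem}\label{thm:weak}
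Let the channel be regular, and fix a base point with $P^0_{US}=P^0_UP^0_S$. At low distortion near this base point, $(D_u,D_s,B)$ is achievable if and only if $\Gfb\ge0$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:ach} gives sufficiency. For the converse, a dual solution of \eqref{eq:fb} defines a reference posterior for the receiver. A code loses an amount $\sigma$, the divergence of its true posterior from this reference. It can gain only at positions where the receiver misjudges the input, apart from a small multiple of $\sigma$. Appendix~\ref{app:stab} shows that the expected number of such positions is $O(\sigma)$. Near independence the gain per position is small, so the loss dominates. Appendices~\ref{app:dual} and~\ref{app:proofs} give the details.
\end{proof}

\subsection{Arbitrarily Correlated Source and State}
Strong correlation can be allowed when the link is clean enough.

\begin{theorem}\label{thm:sep}
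Fix a positive echo $P_{Z|XS}$ and a base point. There is $\beta_0>0$ with the following property. Let $P_{YZ|XS}=P_{Y|XS}P_{Z|XS}$, where the link is positive and
\begin{equation}\label{eq:sep}
\sum_y\sqrt{P_{Y|XS}(y|x,s)P_{Y|XS}(y|x',s)}\le e^{-\beta_0}\quad\text{for all }s\text{ and }x\ne x'.
\end{equation}
Then, at low distortion near the base point, $(D_u,D_s,B)$ is achievable if and only if $\Gfb\ge0$.
\end{theorem}
\begin{proof}
The gain per misjudged input has a bound that does not involve the link, whereas the loss per misjudged input grows with $\beta_0$. See Appendix~\ref{app:proofs}.
\end{proof}

The next theorem restricts neither the strength of the correlation nor that of the noise. Consider the maximization of $I(X;Y|S)$ over feasible input laws at the base point. Its optimal output law $P^0_{Y|S}$ is unique, by strict concavity of entropy. Call the base point \emph{tie-free} if, for every pair $(\mu_s,\mu_b)$ of Lagrange multipliers of the two budgets and every $(u,\xi)\in\mathcal U\times\mathcal X$, the function
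\begin{equation}\label{eq:tie}
x\mapsto\mu_sc(u,x)+\mu_bb(x)+\sum_{s,y}P^0_{S|U}(s|u)P_{Y|XS}(y|x,s)\log\frac{P^0_{Y|S}(y|s)}{P_{Y|XS}(y|\xi,s)}
\end{equation}
has a unique minimizer. A system has a \emph{separate target} if $S=(S',S'')$, where $S''$ is independent of $(U,S')$ and $P_{YZ|XS}=P_{Y|XS'}P_{Z|XS''}$.

\begin{theorem}\label{thm:ol}
Let the link be positive and distinguish its inputs. Let the echo be arbitrary, and fix a base point.
\begin{enumerate}
\item If the base point is tie-free, then at low distortion near it, $(D_u,D_s,B)$ is achievable by open-loop codes if and only if $\Gol\ge0$.
\item Whether or not it is tie-free, fix any $\eta>0$. At low distortion near the base point, every tuple achievable by open-loop codes satisfies $\Gol\ge-\eta D_u$.
\item For systems with a separate target, both statements hold for all codes, including those that adapt to the feedback.
\end{enumerate}
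\end{theorem}
\begin{proof}
The main gain now comes from positions where the source symbol is reconstructed incorrectly, and it need not be small. Appendix~\ref{app:stab} bounds it by $(1+o(1))\sigma$, and the absence of ties leaves a strict margin. See Appendix~\ref{app:proofs}.
\end{proof}

The low-distortion boundary of the region lies where the largest feasible $I(X;Y|S)$ is close to $H(U|S)$. When the link is better than this, the same converses determine the spare capacity.

\begin{corollary}\label{cor:msg}
In each of the exact characterizations above, suppose that the relevant margin $\Gamma\in\{\Gfb,\Gol\}$ is nonnegative. Then $\Gamma$ is the supremum of the rates at which an additional independent uniform message can be sent reliably while meeting $(D_u,D_s,B)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{Numerical Example}\label{sec:ex}
We keep the source and the sensing cost of the example in \cite{PW}, but use a noisy link. Let $U\sim{\rm Bernoulli}(0.1)$, and obtain $S'$ from $U$ through a binary symmetric channel with crossover probability $1/4$. The link is binary symmetric with crossover probability $0.1$. The target $S''=(S''_0,S''_1)$ consists of two independent fair bits, and the input selects the one that is probed: $Z=S''_X$. Only the bit indexed by $S'$ matters, so $d_s(s,\hat s)=\one\{\hat s_{s'}\ne s''_{s'}\}$ for $\hat s\in\{0,1\}^2$. Hence
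\[
c(u,x)=\tfrac12\Pr(S'\ne x|U=u)=\tfrac18+\tfrac14\one\{x\ne u\}.
\]
Take Hamming distortion for the source, $b\equiv0$, $B=1$, and $D_s=\frac18+\frac q4$. The sensing constraint becomes $\Pr(X\ne U)\le q$.

For $0.14\le q\le0.16$, the largest feasible $I(X;Y|S)$ is
\begin{equation}\label{eq:Cq}
C^*(q)=0.7H_b(y_0)+0.3H_b(y_1)-H_b(0.1),\qquad y_0=\frac{9+60q}{70},\quad y_1=\frac{9+20q}{30}.
\end{equation}
It increases strictly from about $0.387$ to about $0.408$ bits. It therefore equals $H(U|S)\approx0.399$ bits at a unique $q_0\in(0.14,0.16)$.

\begin{proposition}\label{prop:ex}
For $q$ near $q_0$ and small $D_u>0$, a tuple in this example is achievable if and only if $\Gol\ge0$. Moreover, for every sufficiently small $D_u>0$ there is a $q$ for which the tuple satisfies the outer bound \eqref{eq:outer} but is not achievable.
\end{proposition}

Appendix~\ref{app:ex} proves \eqref{eq:Cq} and the proposition. In particular, Theorem~\ref{thm:ol} cannot be obtained by evaluating the converse of \cite{PW}.

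\section{Conclusion}
At small positive source distortion, the Peng--Wu inner bound is the exact region for the three classes of noisy ISAC systems above, and their outer bound can be strictly loose. The neighborhoods come from a limiting argument and are not explicit. The results do not cover large distortions, nor general feedback combined with strong correlation and a very noisy link.

\appendices
\section{A Stability Inequality for Block Codes}\label{app:stab}
\subsection{Statement}
Write $G=(Y,S)$ and $W(g,z|u,x)=P_{S|U}(s|u)P_{YZ|XS}(y,z|x,s)$. Marginals and conditionals of $W$ are denoted by the same letter. Put $W_{ux}(g)=W(g|u,x)$ and, for $t=(u,x,z)$, put $\Lambda(g|t)=W(g|u,x,z)$. Assume that $P_{S|U}$ is positive and that condition~1) of Definition~\ref{def:regular} holds; $|\mathcal Z|=1$ is allowed. Symbols $g,z,z'$ at one coordinate are always taken in the same class.

Fix an encoder and a decoder. The variable $\Omega=(U^n,Z^n)$ determines every $T_i=(U_i,X_i,Z_i)$. Given $\Omega$, the $G_i$ are independent with laws $\Lambda(\cdot|T_i)$, because $g_i$ enters the joint pmf only through $W(g_i,z_i|u_i,x_i)$.

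A \emph{label} is a pair $\alpha=(v,\xi)\in\mathcal U\times\mathcal X$. A \emph{reference family} with parameters $(\lambda,K)$ assigns to each label a map $a_\alpha:\mathcal U\to\mathcal X$ with $a_\alpha(v)=\xi$, and weights $Q_\alpha$ with
\begin{equation}\label{eq:K}
K^{-1}\le e^{\lambda d(u,v)}Q_\alpha(u,z)\le K .
\end{equation}
We also require that the nonzero entries of $W$ are at least $1/K$, and that either $|\mathcal Z|=1$ or all the maps $a_\alpha$ are constant. Define
\begin{equation}\label{eq:ref}
\begin{gathered}
\pi_\alpha(u,z|g)\propto Q_\alpha(u,z)\Lambda(g|u,a_\alpha(u),z),\qquad
r_\alpha(t|g)=\pi_\alpha(u|g)\,\pi_{(v,x)}(z|u,g),\\
\nu_{\alpha,t,t'}(g)\propto\Lambda(g|t)\,r_\alpha(t'|g).
\end{gathered}
\end{equation}
Here $\pi_\alpha$ is normalized in $(u,z)$, and $\nu_{\alpha,t,t'}$ in $g$. If $x=a_\alpha(u)$, then $r_\alpha(t|g)=\pi_\alpha(u,z|g)$. For fixed $\alpha^n$ and $g^n$, the product $\prod_ir_{\alpha_i}(t_i|g_i)$ is a pmf on the values of $\Omega$, with $U^n$-marginal $\prod_i\pi_{\alpha_i}(u_i|g_i)$. To see this, sum over $z_n,\dots,z_1$ in turn and use strict causality.

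The family has \emph{separation} $\beta$ if
\[
\beta_\alpha(t,t'):=-\log\sum_g\sqrt{\nu_{\alpha,t,t'}(g)\nu_{\alpha,t',t}(g)}\ge\beta
\quad\text{whenever }x\ne a_\alpha(u)\text{ and }(u',x')=\alpha .
\]
Let $\hat X_i$ be a most likely value of $X_i$ given $G^n$. Set $\alpha_i=(\hat U_i,\hat X_i)$ and $\mathcal D_i=\{X_i\ne a_{\alpha_i}(U_i)\}$, and define
\[
\sigma=\E\log\frac{P(\Omega|G^n)}{\prod_ir_{\alpha_i}(T_i|G_i)}\ge0,\qquad N=\sum_i\Pr(\mathcal D_i),
\]
\[
\Xi=\sum_i\E\bigl[\one\{U_i\ne\hat U_i\}\,D(W_{U_iX_i}\|W_{U_i,a_{\alpha_i}(U_i)})\bigr].
\]

\begin{proposition}\label{prop:stab}
Fix the alphabets, $d$, and $K,\beta,\eta>0$. There is $\lambda_0$ such that the following hold for all $\lambda\ge\lambda_0$, all reference families with parameters $(\lambda,K)$ and separation $\beta$, and all codes of any length:
\begin{align}
\beta N&\le8\bar d\,|\mathcal X|\,\sigma,\label{eq:P1}\\
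H(\Omega|G^n)&\le\sum_i\E\sum_g\Lambda(g|T_i)\log\frac1{r_{\alpha_i}(T_i|g)}-(1-\eta)\sigma,\label{eq:P2}\\
\Xi&\le(1+\eta)\sigma\qquad\text{if }|\mathcal Z|=1.\label{eq:P3}
\end{align}
\end{proposition}

We use the following standard consequence of hypercontractivity on finite product spaces \cite{AG,DS}. Let $G^n$ have independent coordinates whose atoms all have mass at least $1/K$. Obtain $\bar G^n$ by resampling each coordinate independently with probability $\epsilon>0$. Then there is $\kappa=\kappa(K,\epsilon)>0$, independent of $n$, such that every set $E$ satisfies
\begin{equation}\label{eq:hyp}
\Pr(G^n\in E,\ \bar G^n\in E)\le\Pr(G^n\in E)^{1+\kappa}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:stab}}
Put $\Theta=\sigma+N$. The proof has two auxiliary parameters, $m$ and $\epsilon$. Constants $C$ depend only on the alphabets, $d$, $K$ and $\beta$. Constants $C_m$ may also depend on $m$, and those in $O(\cdot)$ on both $m$ and $\epsilon$. None depends on $\lambda$, $n$ or the code. We always take $\lambda$ large compared with these constants.

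\emph{Step 1: Additional observations.}
Let $J_i$ be i.i.d.\ ${\rm Bernoulli}(\epsilon)$, independent of $(\Omega,G^n)$, and put $G_i^1=G_i$. If $J_i=0$, let $G_i^2,\dots,G_i^m$ equal $G_i$. If $J_i=1$, draw them independently from $\Lambda(\cdot|T_i)$. We call $O_i=(J_i,G_i^1,\dots,G_i^m)$ the \emph{$(m,\epsilon)$-extension}. Given $\Omega$, the $O_i$ are independent with laws $\tilde\Lambda(\cdot|T_i)$, and the $m$ output sequences are exchangeable. Applying the receiver's original rules to the $l$th sequence gives $\hat U_i^l$ and $\alpha_i^l$, with $\alpha_i^1=\alpha_i$. The \emph{trivial extension} is $O_i=G_i$.

Define $\tilde\pi,\tilde r,\tilde\nu$ by \eqref{eq:ref} with $\tilde\Lambda$ in place of $\Lambda$. By \eqref{eq:K},
\begin{equation}\label{eq:size}
C_m^{-1}\le e^{\lambda d(u,v)}\tilde r_\alpha(t|o)\le e^{\lambda d(u,v)}\tilde\pi_\alpha(u|o)\le C_m,
\qquad \tilde\pi_\alpha(v|o)\ge1-C_me^{-\lambda}.
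\end{equation}
We claim that
\begin{equation}\label{eq:ext}
\tilde\sigma:=\E\log\frac{P(\Omega|O^n)}{\prod_i\tilde r_{\alpha_i}(T_i|O_i)}\le\sigma+C_m\epsilon N .
\end{equation}
Write $\tilde\Lambda(o|t,g)=\tilde\Lambda(o|t)/\Lambda(g|t)$ when the first output in $o$ is $g$. Let $\Pi_\alpha(o|g)=\sum_{u,z}\pi_\alpha(u,z|g)\tilde\Lambda(o|u,a_\alpha(u),z,g)$. Add to $\tilde\sigma$ the nonnegative conditional divergence of $P_{O^n|G^n}$ from $\prod_i\Pi_{\alpha_i}$. This gives
\[
\tilde\sigma\le\sigma+\sum_i\E\log\frac{r_{\alpha_i}(T_i|G_i)\tilde\Lambda(O_i|T_i,G_i)}{\tilde r_{\alpha_i}(T_i|O_i)\Pi_{\alpha_i}(O_i|G_i)}.
\]
The ratio is $1$ outside $\mathcal D_i$, by Bayes' rule, and it is also $1$ when $J_i=0$. Otherwise it is at most $C_m$, since the factors $\epsilon$ cancel. This proves \eqref{eq:ext}.

\emph{Step 2: Locating errors costs divergence.}
Let $w_i\in[0,1]$ be functions of $O^n$. Given $O^n$, apply $\E_Pf\le D(P\|Q)+\log\E_Qe^f$ with $Q=\prod_i\tilde r_{\alpha_i}$ and $f=\frac\lambda2\sum_iw_i\one\{U_i\ne\hat U_i\}$. Under $Q$ the $U_i$ are independent. Using \eqref{eq:size} and $e^{w\lambda/2}-1\le we^{\lambda/2}$, we get
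\begin{equation}\label{eq:flag}
\sum_i\E[w_i\one\{U_i\ne\hat U_i\}]\le\frac{2\tilde\sigma}\lambda+C_me^{-\lambda/2}\sum_i\E w_i .
\end{equation}
Let $F_i$ be the event that $\hat U_i^1,\dots,\hat U_i^m$ are not all equal. On $F_i$ at least one of them is wrong, so exchangeability gives $\Pr(F_i)\le m\Pr(F_i,U_i\ne\hat U_i)$. Taking $w_i=\one_{F_i}$ in \eqref{eq:flag} yields
\begin{equation}\label{eq:F}
\sum_i\Pr(F_i,U_i\ne\hat U_i)\le3\tilde\sigma/\lambda,\qquad\sum_i\Pr(F_i)\le3m\tilde\sigma/\lambda .
\end{equation}

\emph{Step 3: A label known to the transmitter.}
First use the $(2,1)$-extension, in which the two output sequences are independent given $\Omega$. On $F_i'=\{\alpha_i^1\ne\alpha_i^2\}$, one of the two labels differs from $(U_i,X_i)$. Moreover, $(U_i,X_i)\ne\alpha_i$ implies $\mathcal D_i$ or $U_i\ne\hat U_i$. Thus $\sum_i\Pr(F_i')\le2N+2\sum_i\Pr(F_i',U_i\ne\hat U_i)$. Combining this with \eqref{eq:flag} gives
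\[
\sum_i\Pr(F_i')\le C\Theta,\qquad \sum_i\Pr(F_i',U_i\ne\hat U_i)\le C\Theta/\lambda .
\]
Let $\alpha_i^*=(V_i^*,\xi_i^*)$ be a most likely value of $\alpha_i$ given $\Omega$. Given $(\Omega,G^n)$, the label $\alpha_i^2$ equals $\alpha_i^*$ with probability at least $1/(|\mathcal U||\mathcal X|)$. The last display and \eqref{eq:F} therefore imply
\begin{equation}\label{eq:mode}
\sum_i\Pr(\alpha_i\ne\alpha_i^*)\le C\Theta,\qquad
\sum_i\bigl[\Pr(\hat U_i\ne V_i^*)+\Pr(\alpha_i\ne\alpha_i^*,U_i\ne\hat U_i)\bigr]\le C\Theta/\lambda .
\end{equation}

Now take any extension. Draw $\Omega'$ from $P(\cdot|O^n)$, independently of $\Omega$ given $O^n$, and mark its coordinates by primes. Given $O^n$, the variables $\Omega$ and $\Omega'$ are exchangeable. Let $E_i$ be events determined by $(\Omega,O^n)$ with $\sum_i\Pr(E_i)\le C\Theta$. Then \eqref{eq:flag} with $w_i=\Pr(E_i|O^n)$ gives
\begin{equation}\label{eq:cross}
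\sum_i\Pr(E_i,U_i'\ne\hat U_i)=O(\Theta/\lambda).
\end{equation}

Call a function $\phi_\alpha(o,t,t')$ \emph{tame} if it is bounded by $C_m$ and, whenever $u=u'=v$, a change of $\xi$ alters it by at most $C_me^{-\lambda}$. Split the event $\alpha_i\ne\alpha_i^*$ according to whether $U_i=U_i'=\hat U_i=V_i^*$. By \eqref{eq:mode} and \eqref{eq:cross}, every tame function satisfies
\begin{equation}\label{eq:tame}
\sum_i\E\bigl|\phi_{\alpha_i}(O_i,T_i,T_i')-\phi_{\alpha_i^*}(O_i,T_i,T_i')\bigr|=O(\Theta/\lambda).
\end{equation}
If a tame function depends only on $(g,t)$, its average over $g\sim\Lambda(\cdot|t)$ is also tame. The function and its average have the same expectation at the label $\alpha_i^*$, since this label depends only on $\Omega$. Hence
\begin{equation}\label{eq:avg}
\sum_i\E\phi_{\alpha_i}(G_i,T_i)=\sum_i\E\sum_g\Lambda(g|T_i)\phi_{\alpha_i}(g,T_i)+O(\Theta/\lambda).
\end{equation}

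\emph{Step 4: Testing the posterior sample.}
Put $\delta_i=\Pr(\hat U_i\ne V_i^*|\Omega)$, so that $\sum_i\E\delta_i\le C\Theta/\lambda$. Let
\[
L=\sum_i\E\bigl[\one\{\hat U_i\ne V_i^*,\,U_i'\ne V_i^*\}\min\{\lambda\bar d,\log(1/\delta_i)\}\bigr].
\]
We claim that every tame $f$ with $\sum_o\tilde\nu_{\alpha,t,t'}(o)e^{f_\alpha(o,t,t')}\le1$ for all $\alpha,t,t'$ satisfies
\begin{equation}\label{eq:test}
\sum_i\E f_{\alpha_i}(O_i,T_i,T_i')\le\tilde\sigma+L+O(\Theta/\lambda).
\end{equation}
Define $R_i(t'|o)=\tilde r_{\alpha_i^*}(t'|o)\bigl(1+\delta_ie^{\lambda d(u',V_i^*)}\bigr)$. Jensen's inequality, conditionally on $\Omega$, gives
\[
\E\Bigl[\log\frac{\prod_iR_i(T_i'|O_i)e^{f_{\alpha_i^*}(O_i,T_i,T_i')}}{P(\Omega'|O^n)}\Bigm|\Omega\Bigr]
\le\log\sum_{\omega',o^n}\prod_i\tilde\Lambda(o_i|T_i)R_i(t_i'|o_i)e^{f_{\alpha_i^*}(o_i,T_i,t_i')}.
\]
For fixed $\omega'$ the sum over $o^n$ factors. By the hypothesis on $f$, deleting the exponentials cannot decrease it. After deleting them, sum over $\omega'$ first. By \eqref{eq:size}, the right-hand side is at most $\sum_i\log(1+C_m\delta_i)$. Since $(\Omega',O^n)$ has the law of $(\Omega,O^n)$, we obtain
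\[
\sum_i\E f_{\alpha_i^*}(O_i,T_i,T_i')\le\tilde\sigma+\sum_i\E\log\frac{\tilde r_{\alpha_i}(T_i'|O_i)}{R_i(T_i'|O_i)}+O(\Theta/\lambda).
\]
The function $\log\tilde r_\alpha(t'|o)+\lambda d(u',v)$ is tame, by \eqref{eq:size} and because the second factor of $\tilde r_\alpha$ does not involve $\xi$. Up to $O(\Theta/\lambda)$, the last sum therefore equals
\[
\sum_i\E\bigl[\lambda d(U_i',V_i^*)-\lambda d(U_i',\hat U_i)-\log\bigl(1+\delta_ie^{\lambda d(U_i',V_i^*)}\bigr)\bigr].
\]
The bracket is nonpositive if $\hat U_i=V_i^*$ or $U_i'=V_i^*$. It never exceeds $\min\{\lambda\bar d,\log(1/\delta_i)\}$. So this sum is at most $L$, and \eqref{eq:tame} applied to $f$ proves \eqref{eq:test}.

\emph{Step 5: Proof of \eqref{eq:P1} and \eqref{eq:P2}.}
We use \eqref{eq:test} with the trivial extension, for which $\tilde\sigma=\sigma$. Clearly $L\le\sum_i\E[\delta_i\min\{\lambda\bar d,\log(1/\delta_i)\}]$. To bound this quantity, consider separately the $(2,\epsilon)$-extension. Applying \eqref{eq:hyp} given $\Omega$ yields $\delta_i\le\Pr(F_i|\Omega)+\delta_i^{1+\kappa}$. Since $\delta^\kappa\log(1/\delta)\le1/\kappa$, \eqref{eq:F} and \eqref{eq:ext} give
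\[
L\le6\bar d(\sigma+C\epsilon N)+O(\Theta/\lambda).
\]
Choose
\[
f_\alpha(g,t,t')=\frac12\log\frac{\nu_{\alpha,t',t}(g)}{\nu_{\alpha,t,t'}(g)}+\beta_\alpha(t,t').
\]
This function is tame by \eqref{eq:size}, and $\sum_g\nu_{\alpha,t,t'}e^{f_\alpha}=1$. Its first term is antisymmetric in $(t,t')$. Since $\alpha_i$ is a function of $G^n$, that term has mean zero by exchangeability. As $\beta_\alpha\ge0$ everywhere, \eqref{eq:test} gives
\[
\beta\sum_i\Pr\bigl(\mathcal D_i,\,(U_i',X_i')=\alpha_i\bigr)\le7\bar d\sigma+C\epsilon N+O(\Theta/\lambda).
\]
Given $(\Omega,G^n)$, the event $X_i'=\hat X_i$ has probability at least $1/|\mathcal X|$. By \eqref{eq:cross} with $E_i=\mathcal D_i$, the left-hand side is therefore at least $\beta N/|\mathcal X|-O(\Theta/\lambda)$. Choosing $\epsilon$ small and then $\lambda$ large proves \eqref{eq:P1}. In particular, $\Theta\le C\sigma$.

By definition, $H(\Omega|G^n)+\sigma=-\sum_i\E\log r_{\alpha_i}(T_i|G_i)$. Apply \eqref{eq:avg} to the tame function $\log r_\alpha(t|g)+\lambda d(u,v)$. The terms $\lambda d$ cancel between the two sides, and \eqref{eq:P2} follows.

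\emph{Step 6: Proof of \eqref{eq:P3}.}
Use the $(m,\epsilon)$-extension with $m\ge3$. We first bound $L$ more sharply. Given $\Omega$, the probability that $\hat U_i^1$ and some other $\hat U_i^l$ both differ from $V_i^*$ is at most $m\delta_i^{1+\kappa}$. This case contributes $O(\Theta/\lambda)$ to $L$.

Let $E_i^l$ be the event that all the estimates other than $\hat U_i^l$ share a value that differs from both $\hat U_i^l$ and $U_i'$. The remaining case in $L$ is contained in $E_i^1$. The events $E_i^1,\dots,E_i^m$ are disjoint and equally likely. For $l\ge2$, the event $E_i^l$ implies $F_i$ and $U_i'\ne\hat U_i$. Hence \eqref{eq:F} gives $(m-1)\sum_i\Pr(E_i^1)\le3\tilde\sigma/\lambda$, and
\begin{equation}\label{eq:L}
L\le\frac{3\bar d}{m-1}\tilde\sigma+O(\Theta/\lambda).
\end{equation}

Now let $|\mathcal Z|=1$, and define
\begin{align*}
\psi_\alpha(g,t')&=\one\{u'\ne v\}\log\frac{W_{u'x'}(g)}{W_{u',a_\alpha(u')}(g)},\\
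f_\alpha(o,t,t')&=\one\{(u,x)=\alpha\}\bigl[\psi_\alpha(g^1,t')-C_me^{-\lambda}\one\{u'\ne v,\,x'\ne a_\alpha(u')\}\bigr].
\end{align*}
Both are bounded and vanish when $u'=v$, so both are tame. If $(u,x)=\alpha$, then $\tilde\nu_{\alpha,t,t'}(o)$ is proportional to $\tilde\Lambda(o|u',a_\alpha(u'))\tilde\pi_\alpha(v|o)$. By \eqref{eq:size}, it is at most $(1+C_me^{-\lambda})\tilde\Lambda(o|u',a_\alpha(u'))$. The $g^1$-marginal of the latter law is $W_{u',a_\alpha(u')}$, so $f$ meets the hypothesis of \eqref{eq:test}.

On the left of \eqref{eq:test}, the correction term in $f$ contributes $O(e^{-\lambda}N)$. Deleting the indicator $\one\{(U_i,X_i)=\alpha_i\}$ changes the sum by at most
\[
C\sum_i\bigl[\Pr(\mathcal D_i,U_i'\ne\hat U_i)+\Pr(X_i'\ne a_{\alpha_i}(U_i'),U_i\ne\hat U_i)\bigr]=O(\Theta/\lambda),
\]
by exchangeability and \eqref{eq:cross}. What remains is $\sum_i\E\psi_{\alpha_i}(G_i,T_i')=\sum_i\E\psi_{\alpha_i}(G_i,T_i)$. By \eqref{eq:avg}, this equals $\Xi+O(\Theta/\lambda)$. Together with \eqref{eq:ext} and \eqref{eq:L}, we get
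\[
\Xi\le\Bigl(1+\frac{3\bar d}{m-1}\Bigr)(\sigma+C_m\epsilon N)+O(\Theta/\lambda).
\]
Since $\Theta\le C\sigma$, choosing $m$ large, then $\epsilon$ small, and then $\lambda$ large proves \eqref{eq:P3}.\hfill$\square$

\section{Dual Solutions and the Basic Converse}\label{app:dual}
We treat both margins together and write $\Gamma$ for either one. For $\Gfb$, the maps $a$ are the constant maps. For $\Gol$, all maps are allowed, the codes are open-loop, and $Z$ is deleted from the channel while the cost $c$ is kept.

If one of the converses failed, there would be a sequence of counterexamples converging to the base point, with $D_u\to0$. Limits and $o(1)$ terms below refer to such a sequence, never to the blocklength. We pass to subsequences so that bounded quantities converge.

\subsection{Duality}
Let $P^*$ attain $\Gamma$, and put $\iota(u,x)=\sum_sP_{S|U}(s|u)D(P_{Y|x,s}\|P^*_{Y|s})$. Every input law satisfies
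\begin{equation}\label{eq:lin}
I(X;Y|S)=\E\iota(U,X)-D(P_{Y|S}\|P^*_{Y|S}|P_S).
\end{equation}
For nonnegative weights $Q(u,z)$ and $t=(u,a(u),z)$, let
\[
\Psi_a(Q)=\sum_{u,z,g}Q(u,z)\Lambda(g|t)\log\frac{W(z|u,a(u),g)}{Q(u,z|g)},
\]
where $Q(u,z|g)$ is the posterior under $Q\Lambda$. This function is concave and homogeneous of degree one. For a pmf $Q$, it equals $H_Q(U|G)$ minus the conditional divergence of $Q(z|u,g)$ from $W(z|u,a(u),g)$.

Parametrize the optimization by $p_{va}(u,z)=\Pr(V=v,A=a,U=u,Z=z)\ge0$ and real variables $p(a,u)$. Besides the three budgets, the constraints are
\[
\sum_vp_{va}(u,z)=p(a,u)W(z|u,a(u)),\qquad\sum_ap(a,u)=P_U(u).
\]
By \eqref{eq:common}, the objective is $I(X;Y|S)-H(U|S)+\sum_{v,a}\Psi_a(p_{va})$. The divergence in \eqref{eq:lin} is of second order at $P^*$. By concavity, $P^*$ thus remains optimal when $I(X;Y|S)$ is replaced by $\E\iota$.

The resulting concave program has affine constraints and a positive feasible point, so it has Lagrange multipliers \cite[Theorem~28.2]{Ro}. Explicitly, there are $\lambda,\mu_s,\mu_b\ge0$ and functions $\jmath(u)$, $\rho(t)$ such that
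\begin{gather}
\Gamma=\E\jmath(U)-H(U|S)+\lambda D_u+\mu_sD_s+\mu_bB,\label{eq:D1}\\
\sum_zW(z|u,x)\rho(u,x,z)=\ell(u,x):=\jmath(u)+\mu_sc(u,x)+\mu_bb(x)-\iota(u,x),\label{eq:D2}\\
\Psi_a(Q)\le\E_Q[\lambda d(U,v)+\rho(U,a(U),Z)]\quad\text{for all }v,\ a\text{ and pmfs }Q.\label{eq:D3}
\end{gather}
The multiplier $\rho$ is initially indexed by $(a,u,z)$. It depends only on $(u,a(u),z)$, either because $a$ is constant or because $Z$ is absent and \eqref{eq:D2} determines it.

\begin{lemma}\label{lem:mult}
Along the sequence, $\mu_s,\mu_b,\jmath,\ell,\rho$ are eventually bounded by a constant that does not depend on the link. Also $\ell\ge0$, $\lambda\to\infty$, and
\begin{equation}\label{eq:slack}
\E^*\ell+\mu_s(D_s-\E^*c)+\mu_b(B-\E^*b)\to0,
\end{equation}
where $\E^*$ refers to $P^*$. In particular, $\min_x\ell(u,x)\to0$ for every $u$.
\end{lemma}
\begin{proof}
In \eqref{eq:D3}, take $a\equiv x$ and $v=u$. Let $U=u$ with probability one, and give $Z$ the law $(1-\tau)W(\cdot|u,x)+\tau\one_z$. The conditional divergence in $\Psi_a$ is at most the divergence between the two laws of $Z$, which is at most $\tau^2/W(z|u,x)$. Thus
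\begin{equation}\label{eq:tau}
(1-\tau)\ell(u,x)+\tau\rho(u,x,z)\ge-\tau^2/W(z|u,x),\qquad0\le\tau\le1 .
\end{equation}
The choices $\tau=0$ and $\tau=1$ give $\ell\ge0$ and a lower bound on $\rho$.

Since $\iota\ge0$, we have $\jmath\ge-\mu_sc-\mu_bb$. Average this under an input law that has slack $\tau_0>0$ in both budgets. By \eqref{eq:D1} and \eqref{eq:common}, both $\tau_0(\mu_s+\mu_b)$ and $\E\jmath$ are at most $\Gamma+H(U|S)\le\log(|\mathcal U||\mathcal X|)$. This bounds $\mu_s,\mu_b$ and $\jmath$. Then \eqref{eq:D2} bounds $\ell$ and $\rho$. None of these bounds involves the link.

The left-hand side of \eqref{eq:slack} is nonnegative. By \eqref{eq:D1} and \eqref{eq:common}, it is at most $H(U|V)$ under $P^*$, which tends to zero by Fano's inequality.

Finally, choose $v,x$ with $\ell(v,x)\to0$, and some $u\ne v$. In \eqref{eq:D3}, take $a\equiv x$, let $U$ equal $u$ with probability $\tau$ and $v$ otherwise, and draw $Z$ from $W(\cdot|U,x)$. The posterior probability of $u$ is at most $C\tau$, so
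\[
\tau\log\frac1{C\tau}\le H(U|G)\le\lambda\bar d\tau+C\tau+o(1).
\]
As $\tau>0$ is arbitrary, $\lambda\to\infty$.
\end{proof}

\subsection{The Reference Family}
In the rest of this appendix, $\rho$ may be any bounded function that satisfies \eqref{eq:D3} and $\sum_zW(z|u,x)\rho(u,x,z)\le\ell(u,x)$. Suppose that allowed maps $a_\alpha$ with $a_\alpha(v)=\xi$ have been chosen.

For each class $k$, let the restriction of $Q_\alpha$ to $\mathcal U\times\mathcal Z_k$ be a pmf on that set maximizing $\Psi_{a_\alpha}(Q)-\E_Q[\lambda d(U,v)+\rho]$. Call the maximum $\gamma_{\alpha k}$. Then
\[
-\max|\rho|\le\gamma_{\alpha k}\le0 .
\]
The upper bound is \eqref{eq:D3}. For the lower bound, take $U=v$ and let $Z$ have the law $W(\cdot|v,\xi)$ conditioned on $\mathcal Z_k$.

Put $M_\alpha(g)=\sum_{u,z}Q_\alpha(u,z)\Lambda(g|u,a_\alpha(u),z)$. Every mixture of the laws $\Lambda(\cdot|t)$ within one class is bounded away from zero on that class. The function being maximized is therefore $H(Q)$ plus a smooth function, and its maximizer is positive. For $x=a_\alpha(u)$ and $z\in\mathcal Z_k$, stationarity reads
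\begin{equation}\label{eq:stat}
\log\frac{e^{\lambda d(u,v)}Q_\alpha(u,z)}{W(z|u,x)}=\sum_g\Lambda(g|t)\log\frac{M_\alpha(g)}{W_{ux}(g)}-\rho(t)-\gamma_{\alpha k}.
\end{equation}
The right-hand side is bounded, so \eqref{eq:K} holds with a single $K$ along the sequence. For all $t$, define
\[
\varphi_\alpha(t)=\sum_g\Lambda(g|t)\log\frac{W(z|u,x,g)}{r_\alpha(t|g)}-\lambda d(u,v)-\rho(t).
\]
Then \eqref{eq:stat} is equivalent to
\begin{equation}\label{eq:on}
\varphi_\alpha(t)=\gamma_{\alpha k}\le0\qquad\text{when }x=a_\alpha(u),\ z\in\mathcal Z_k .
\end{equation}

\subsection{The Bound for a Code}
For any code, the chain rule gives $H(\Omega,G^n)=nH(U)-\sum_i\E\log W(G_i,Z_i|U_i,X_i)$. Also $H(G^n)\le-\sum_i\E\log[P_S(S_i)P^*_{Y|S}(Y_i|S_i)]$. Subtracting,
\begin{equation}\label{eq:lower}
nH(U|S)\le H(\Omega|G^n)+\sum_i\E\bigl[\iota(U_i,X_i)+\log W(Z_i|U_i,X_i,G_i)\bigr].
\end{equation}
Suppose that the reference families eventually have a fixed separation $\beta>0$. Since $\lambda\to\infty$, Proposition~\ref{prop:stab} eventually applies for any fixed $\eta$. Let $\Delta_u,\Delta_c,\Delta_b$ be the code's expected averages of $d,c,b$. Insert \eqref{eq:P2} in \eqref{eq:lower}, and use $\E\rho(T_i)\le\E\ell(U_i,X_i)$ and \eqref{eq:D1}. The result is
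\begin{equation}\label{eq:basic}
\begin{gathered}
0\le\Gamma+\lambda(\Delta_u-D_u)+\mu_s(\Delta_c-D_s)+\mu_b(\Delta_b-B)+\mathcal L/n,\\
\mathcal L:=\sum_i\E\varphi_{\alpha_i}(T_i)-(1-\eta)\sigma .
\end{gathered}
\end{equation}
It thus suffices to establish the separation and to show that, far enough along the sequence, $\mathcal L\le0$ for every code of every length. For each such fixed instance, letting $n\to\infty$ in \eqref{eq:basic} shows that achievability implies $\Gamma\ge0$. This contradicts the choice of the sequence.

\section{Proofs of the Main Results}\label{app:proofs}
All sufficiency statements in the theorems follow from Lemma~\ref{lem:ach}.

\subsection{Proof of Theorem~\ref{thm:weak}}
Take $a_{(v,\xi)}\equiv\xi$. In the limit, $W$, $c$ and $\iota$ do not depend on $u$. The limit of $\ell$ is therefore a function of $u$ plus a function of $x$. Its minimum over $x$ is zero for every $u$, so it is a function $\ell^0(x)\ge0$ of $x$ alone.

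If $\ell^0(x)=0$, then \eqref{eq:tau} with small fixed $\tau$ shows that $\liminf\rho(u,x,z)\ge0$. By \eqref{eq:D2}, $\rho(u,x,z)\to0$. If $\ell^0(x)>0$, replace $\rho(\cdot,x,\cdot)$ by the constant $|\mathcal U|e^{-\lambda}$, which is eventually below $\ell(\cdot,x)$. Condition \eqref{eq:D3} is preserved, because
\[
\Psi_a(Q)-\lambda\E_Qd(U,v)\le H_Q(U)-\lambda\E_Qd(U,v)\le\log\sum_ue^{-\lambda d(u,v)}\le|\mathcal U|e^{-\lambda}.
\]
Build the reference family from this $\rho$. Then $\rho\to0$, and hence $\gamma_{\alpha k}\to0$.

By \eqref{eq:K}, $Q_\alpha$ concentrates on $u=v$, so the term $H_Q(U|G)$ in $\Psi$ tends to zero. Since $\gamma_{\alpha k}\to0$, the conditional divergence in $\Psi$ tends to zero as well. In the limit, therefore, $Q_\alpha(z|v,g)=W(z|\xi,g)$, where we omit $u$ from the limiting kernel. Comparing two values of $z$ for the same $g$ gives
\[
Q_\alpha(v,z)\to\frac{W(z|\xi)}{W(\mathcal Z_k|\xi)},\qquad M_\alpha(g)\to\frac{W_\xi(g)}{W(\mathcal Z_k|\xi)}\qquad(z\in\mathcal Z_k,\ g\in\mathcal G_k).
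\]
By \eqref{eq:stat}, $e^{\lambda d(u,v)}Q_\alpha(u,z)$ has the same limit as $Q_\alpha(v,z)$ for every $u$. Consequently,
\[
e^{\lambda d(u,v)}r_\alpha(t|g)\to W(z|x,g),\qquad\varphi_\alpha(t)\to0\qquad\text{for all }\alpha,t .
\]
The limit of $\nu_{\alpha,t,t'}(g)$ is proportional to $\Lambda(g|t)\Lambda(g|t')/W_{x'}(g)$. That of $\nu_{\alpha,t',t}(g)$ is proportional to $\Lambda(g|t)\Lambda(g|t')/W_x(g)$. For $x\ne x'$ these laws differ, by condition~2) of Definition~\ref{def:regular}. The families thus eventually have a fixed positive separation. With $\eta=1/2$, \eqref{eq:on} and \eqref{eq:P1} give $\mathcal L\le o(1)N-\sigma/2\le0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sep}}
Again take constant maps. There is one class, and $\Lambda(y,s|t)=P_{Y|XS}(y|x,s)W(s|u,x,z)$. The link cancels from \eqref{eq:stat} and from $\pi_\alpha$. So $r_\alpha(t|g)$ depends on $g$ only through $s$. By Lemma~\ref{lem:mult} and \eqref{eq:stat}, $e^{\lambda d(u,v)}r_\alpha(t|g)$ has a positive lower bound that does not depend on the link. Hence $\varphi_\alpha(t)\le C_0$, with $C_0>0$ independent of the link.

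Under $\nu_{\alpha,t,t'}$, the conditional law of $y$ given $s$ is $P_{Y|XS}(\cdot|x,s)$. By \eqref{eq:sep} and the Cauchy--Schwarz inequality in $s$, the family has separation $\beta_0$. Choose $\beta_0=16\bar d|\mathcal X|C_0$ and $\eta=1/2$. Then \eqref{eq:on} and \eqref{eq:P1} give $\mathcal L\le C_0N-\sigma/2\le0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ol}}
Here $Z$ is absent and $\rho=\ell$. Let $\ell^0$ be the limit of $\ell$. By $\ell^0\ge0$, \eqref{eq:slack} and \eqref{eq:lin}, the limit of $P^*_{X|U}$ maximizes $I(X;Y|S)$ at the base point, and the limit of $(\mu_s,\mu_b)$ is a pair of multipliers for that problem. Using the limiting kernel, put
\[
\chi_\alpha(u,x)=\ell^0(u,x)+D(W_{ux}\|W_{v\xi}).
\]
This differs from \eqref{eq:tie} by a term that does not depend on $x$. Set $a_\alpha(v)=\xi$, and for $u\ne v$ let $a_\alpha(u)$ minimize $\chi_\alpha(u,\cdot)$.

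By \eqref{eq:K}, $M_\alpha\to W_{v\xi}$. If $t'=\alpha$, then $\nu_{\alpha,t,t'}\to W_{ux}$ and $\nu_{\alpha,t',t}\to W_{u,a_\alpha(u)}$. These limits differ when $x\ne a_\alpha(u)$, which gives the separation.

Since $\ell\ge0$ and $\pi_\alpha(v|g)\to1$, we have $\varphi_\alpha(v,x)\le o(1)$. For $u\ne v$, substitute $\pi_\alpha(u|g)=Q_\alpha(u)W_{u,a_\alpha(u)}(g)/M_\alpha(g)$ and use \eqref{eq:on}:
\begin{equation}\label{eq:off}
\varphi_\alpha(u,x)=\gamma_{\alpha}+D(W_{ux}\|W_{u,a_\alpha(u)})-\bigl[\chi_\alpha(u,x)-\chi_\alpha(u,a_\alpha(u))\bigr]+o(1),
\end{equation}
where $\gamma_\alpha\le0$ belongs to the single class. The bracket is at least $\theta D(W_{ux}\|W_{u,a_\alpha(u)})$ for a constant $\theta\in[0,1]$. At a tie-free base point we can take $\theta>0$. Therefore $\sum_i\E\varphi_{\alpha_i}(T_i)\le(1-\theta)\Xi+o(1)N$. For fixed $\eta<1/2$, \eqref{eq:P1} and \eqref{eq:P3} eventually give
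\[
\mathcal L\le(1-\theta)\Xi-(1-2\eta)\sigma\le(3\eta-\theta)\Xi .
\]
Taking $\eta=\theta/3$ proves part~1). In general $\Xi\le Cn\Delta_u$, with $C$ depending only on the link. Then \eqref{eq:basic} gives $\Gol\ge-3C\eta D_u$, and rescaling $\eta$ proves part~2).

For part~3), write $Z_i$ as a function of $(X_i,S_i'')$ and an independent noise variable. Freeze $S''^n$ and these noise variables. The encoder can then compute its own feedback, and the decoder can use the frozen $S''^n$ in place of the actual one. This produces an open-loop code. The frozen variables are independent of $(U^n,S'^n)$ and of the link noise. Averaging over them therefore recovers the original values of $\Delta_u,\Delta_c,\Delta_b$. The bounds just proved for open-loop codes are affine in these three quantities, so they hold for the original code.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:msg}}
Let $M$ be the message, of rate $R$. Since $H(G^n|M)=H(G^n)-I(M;G^n)$, inequality \eqref{eq:lower} holds with $H(\Omega|G^n,M)$ on the right and an additional $I(M;G^n)$ on the left. The bounds \eqref{eq:P2} and $\mathcal L\le0$ hold for each value of $M$. Fano's inequality then gives $R\le\Gamma$. For a separate target, conditioning on the frozen variables cannot decrease $I(M;G^n)$, because they are independent of $M$.

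For achievability, the scheme of \cite[Theorem~3]{PW} uses a channel code of any rate below the right-hand side of \eqref{eq:inner}. That code carries a bin index of any rate above the left-hand side. If $R<\Gamma$, append the message bits to the bin index in each block. If $\Gamma=0$, use Lemma~\ref{lem:ach}.\hfill$\square$

\section{Evaluation of the Example}\label{app:ex}
\subsection{The Optimal Input and the Absence of Ties}
Consider the input law with $X=1$ whenever $U=1$ and $\Pr(U=0,X=1)=q$. It gives $\Pr(Y=1|S'=s)=y_s$, as in \eqref{eq:Cq}. Put $h_s=\log((1-y_s)/y_s)$, and define $\iota$ from this output law. Then
\[
\iota(u,1)-\iota(u,0)=0.8\sum_sP_{S'|U}(s|u)h_s .
\]
The input-cost constraint is slack, and both inputs are used when $U=0$. The optimality conditions thus force $\mu_b=0$ and $\mu_s/4=0.8(\frac34h_0+\frac14h_1)$. They give
\[
\ell^0(0,0)=\ell^0(0,1)=\ell^0(1,1)=0,\qquad\ell^0(1,0)=\Delta:=0.8(h_0+h_1).
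\]
On the stated interval, $0.24<y_0<0.5$ and $0.39<y_1<0.5$. So $\mu_s>0$ and $1<e^{h_0+h_1}<5$. Hence $0<\Delta<\kappa_0$, where $\kappa_0=0.8\log9$ is the divergence between the two rows of the link.

All the optimality conditions hold, which proves \eqref{eq:Cq}. The optimizer is unique, since the output law determines the input law here. Up to a constant, \eqref{eq:tie} equals $\ell^0(u,x)+\kappa_0\one\{x\ne\xi\}$, whose only minimizer is $x=\xi$. The base point at $q_0$ is therefore tie-free. Theorem~\ref{thm:ol} gives the first assertion of Proposition~\ref{prop:ex}.

\subsection{The Outer Bound Is Not Tight}
Enlarge \eqref{eq:ol} by allowing an arbitrary $P_{AVX|U}$, with objective $I(X;Y|S)-H(U|S)+H(U|A,V,Y,S)$. Call the value of this concave program $\overline\Gamma$, so that $\overline\Gamma\ge\Gol$.

If $\overline\Gamma\ge0$, then $\overline V=(A,V)$ satisfies \eqref{eq:outer}. Indeed, subtracting $I(U;Y|S)$ from $I(U;\overline V,Y|S)\le I(X;Y|S)$ gives the first inequality. Adding $I(Z;\overline V|U,Y,S)\le I(Z;X|U,Y,S)$ then gives the second.

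We claim that $\overline\Gamma>\Gol$ for small $D_u>0$ and $q$ near $q_0$. Suppose that equality holds along a sequence with $(D_u,q)\to(0,q_0)$. An optimizer $P^*$ of \eqref{eq:ol} then also solves the enlarged program. Linearize that program as in \eqref{eq:lin}. Its multipliers satisfy \eqref{eq:D1}--\eqref{eq:D3}, so Lemma~\ref{lem:mult} applies, and $\ell$ converges to the function $\ell^0$ found above.

Since $P^*(U=0,X=0)\to0.9-q_0>0$ and $P^*(U\ne V)\to0$, some pair $(v,a)$ with $v=0$ and $a(0)=0$ has positive mass along a subsequence. By complementary slackness, the conditional law of $(U,X)$ given this pair maximizes $H_Q(U|G)-\E_Q[\lambda d(U,0)+\ell(U,X)]$ over all pmfs $Q$ on $\mathcal U\times\mathcal X$, and the maximum is zero. In particular, this law is positive on both source symbols and satisfies \eqref{eq:stat}.

The derivative toward the point mass at $(1,x)$, with $x\ne a(1)$, must be nonpositive. This derivative is given by \eqref{eq:off} with $\alpha=(0,0)$, $a_\alpha=a$ and $\gamma_\alpha=0$; the derivation of \eqref{eq:off} holds for any choice of $a(1)$. Since $\chi_\alpha(1,0)-\chi_\alpha(1,1)=\Delta-\kappa_0$, the derivative tends to $\Delta$ if $a(1)=0$ and to $2\kappa_0-\Delta$ if $a(1)=1$. Both limits are positive. This contradiction proves the claim.

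Finally, $\overline\Gamma$ is concave in $q$, and hence continuous near $q_0$. By Fano's inequality, it differs from $C^*(q)-H(U|S)$ by at most $H_b(D_u)$. For every small $D_u>0$, there is therefore a $q$ with $\overline\Gamma=0$, and these values of $q$ tend to $q_0$ as $D_u\to0$. Such a tuple satisfies \eqref{eq:outer}. It also has $\Gol<0$, so it is not achievable.\hfill$\square$

\end{document}
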